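# A short proof of the optimal strategy for the dynamic maximum absolute deviation model

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, a short proof is given of the theorem of Yu and Wang (2012) on multiperiod portfolio selection with a bound on the maximum absolute deviation in each period. Returns are independent across periods, all assets are risky, and short sales are excluded. One elementary inequality, used at two values of a threshold, solves the problem of a single period with and without the risk bound, for every sign of the weight on wealth. Summing over the periods proves that the resulting strategy is optimal, provided that the risk bounds can be met and the wealth to be reinvested stays nonnegative. No Kuhn–Tucker conditions and no earlier results on the model are used.

**Keywords** Portfolio optimization · Maximum absolute deviation · Risk control · Threshold rule

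**Mathematics Subject Classification** 91G10 · 90C05 · 90C39

## 1 Introduction

An investor with a long horizon revises the portfolio many times, and each decision changes the wealth available for the next. For this reason multiperiod models are harder to solve than the single period model of Markowitz (1959). For the variance, an explicit multiperiod solution was obtained by Li and Ng (2000).

Another line of work uses risk functions that lead to linear programs. Konno and Yamazaki (1991) proposed the mean absolute deviation of the portfolio. Cai et al. (2000) proposed the largest absolute deviation of an individual holding,

$$l_\infty(x)=\max_{1\le j\le n}E|R_jx_j-E(R_j)x_j|,$$

and solved the single period problem explicitly. Later treatments also proceed through optimality conditions. Meng et al. (2021) allow short sales and general deviation measures, and Markov and Markov (2023, Sect. 6.1) derive the case of equal deviations from the Kuhn–Tucker conditions.

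Multiperiod versions were studied by Yu et al. (2005, 2010). Yu and Wang (2012) combined a penalty on the average risk with a bound on the risk of each period. Their main result is their Theorem 3, together with its last-period case, Theorem 2. It gives the optimal portfolio of each period in closed form.

Their proof, the only one known to us, has several stages. It imports the solution without the risk bound from Cai et al. (2000) and Yu et al. (2005). It then modifies this solution and checks the Kuhn–Tucker system using three families of multipliers and a budget multiplier. This is written out for the last period. The earlier periods, which split into three cases according to a sign, are left to a similar argument.

In this paper, all of these stages are replaced by the observation that

$$(p-s)x\le (p-s)^+\,\frac zq\qquad\text{whenever }0\le x\le \frac zq ,$$

where $a^+=\max(a,0)$. Here $p$ is the weighted mean return of an asset and $s$ is a threshold at our disposal. We sum over the assets and choose $s$. One choice proves the two imported lemmas, and another proves the theorem when the risk bound is active. Signs and ties among the returns need no separate treatment.

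The device itself is classical. It is weak duality for the continuous knapsack problem (Dantzig 1957), and positive parts are used in the same way by Rockafellar and Uryasev (2000) and Ogryczak and Tamir (2003). Our first threshold is a water-filling level, as in projection onto a simplex (Held et al. 1974). The second is the budget multiplier of Yu and Wang. The optimal portfolios are due to Cai et al. and to Yu and Wang, and only the proof is offered as new.

Section 2 describes the model, and Sect. 3 states the results and matches them with the original statements. Section 4 contains an algorithm and an example, and Sect. 5 concludes. Complete proofs are in the Appendix.

## 2 Notations and model

There are $n$ assets and $T$ periods. The vectors of return rates $R_t=(R_{t1},\dots,R_{tn})'$, $t=1,\dots,T$, are independent and integrable. Write

$$r_{tj}=E(R_{tj}),\qquad q_{tj}=E|R_{tj}-r_{tj}|.$$

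Every asset is risky, that is, $q_{tj}>0$.

A strategy consists of integrable vectors $x_t=(x_{t1},\dots,x_{tn})'$, where $x_t$ is a function of $R_1,\dots,R_{t-1}$. The initial wealth is $V_0=W_0>0$. Short sales are excluded and all wealth is reinvested, so that almost surely

$$x_{tj}\ge0,\qquad \sum_{j=1}^n x_{tj}=V_{t-1},\qquad V_t=V_{t-1}+R_t'x_t. \tag{2.1}$$

For given numbers $\varepsilon_t>0$, the risk $w_t$ of period $t$ must satisfy

$$w_t:=\max_{1\le j\le n}E|R_{tj}x_{tj}-r_{tj}x_{tj}|\le\varepsilon_tE(V_{t-1}). \tag{2.2}$$

Fix $\lambda\in(0,1)$ and put $\gamma=\lambda/T$. The dynamic problem is

$$(P)\qquad \min\ J=\gamma\sum_{t=1}^Tw_t-(1-\lambda)E(V_T)\quad\text{s.t. (2.1) and (2.2) for }t=1,\dots,T.$$

## 3 Optimal strategy for the portfolio model

We first consider one period and omit the index $t$. For a wealth $U>0$ and any real weight $\beta$, put $p_j=\beta r_j$ and consider

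$$(Q)\quad\begin{cases}\min\ \ \gamma z-\sum_{j=1}^np_jx_j\\[2pt] \text{s.t.}\ \ \ \sum_{j=1}^nx_j=U,\\[2pt] \qquad\ 0\le q_jx_j\le z,\quad j=1,\dots,n,\\[2pt] \qquad\ q_jx_j\le\varepsilon U,\quad j=1,\dots,n.\end{cases}$$

Let $Q'$ be the same problem without the last line. Up to an additive constant, $Q$ and $Q'$ are the problems $P_t$ and $P_t'$ of Yu and Wang (2012), with $U=V_{t-1}$ and $\beta=\beta_{t+1}$. In the last period $\beta=1-\lambda$.

Number the assets so that $p_1\ge\dots\ge p_n$, and define

$$H_m=\sum_{j=1}^m\frac1{q_j}\quad(H_0=0),\qquad G(s)=\sum_{j=1}^n\frac{(p_j-s)^+}{q_j}.$$

The function $G$ is continuous. It vanishes on $[p_1,\infty)$, is strictly decreasing on $(-\infty,p_1]$, and tends to $+\infty$ as $s\to-\infty$. Hence there is a unique $\theta<p_1$ with $G(\theta)=\gamma$, and $G(s)<\gamma$ holds exactly when $s>\theta$. Let

$$k=\max\{j: G(p_j)<\gamma\}=\max\{j:p_j>\theta\}. \tag{3.1}$$

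**Theorem 1** *Let $\gamma,\varepsilon,U,q_1,\dots,q_n$ be positive and let $\beta$ be real. An optimal solution to $Q'$ is*

$$z^*=\frac U{H_k},\qquad x_j^*=\begin{cases}z^*/q_j,& j\le k,\\ 0,& j>k.\end{cases} \tag{3.2}$$

*For $Q$ the following holds.*

1. *If $z^*\le\varepsilon U$, then $(x^*,z^*)$ is optimal.*

2. *If $z^*>\varepsilon U$ and $\varepsilon H_n\ge1$, let $l$ be the index with $\varepsilon H_{l-1}<1\le\varepsilon H_l$. Then $l>k$, and an optimal solution is*

$$z^{**}=\varepsilon U,\qquad x_j^{**}=\begin{cases}\varepsilon U/q_j,& j<l,\\ U-\varepsilon UH_{l-1},& j=l,\\ 0,& j>l.\end{cases} \tag{3.3}$$

3. *If $\varepsilon H_n<1$, there is no feasible solution.*

**Remark 1** Theorem 1 contains Lemmas 3 and 4 and Theorems 2, 3 and A.1–A.3 of Yu and Wang (2012), as follows.

- Their rule for the assets held in $x^*$, multiplied by $\beta\ne0$, reads $G(p_k)<\gamma\le G(p_{k+1})$, with $k=n$ if no smaller index qualifies. This is (3.1).
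- Since $z^*H_k=U$, their condition $H_k/H_{l-1}>\varepsilon U/z^*\ge H_k/H_l$ is our condition on $l$.
- For $\beta>0$ our numbering is by decreasing mean return. This gives their Theorem 2 and Case 1 of their Theorem 3.
- For $\beta<0$ it is by increasing mean return. This gives Case 2, where their $l_t$ is our $n+1-l$ and their sum up to $k_t$ runs over the assets held in $x^*$.
- For $\beta=0$ we have $k=n$ and $x_j^*=U/(q_jH_n)$. This gives Case 3.

Two misprints are corrected in this comparison. Their Case 3 lacks the factor $V_{t-1}$. In their Lemma 4(3) the two printed sums are equal, and the second should contain $r_{t,n-k}$ in place of $r_{t,n-k-1}$, in their notation.

We now return to $P$ and assume that

$$\varepsilon_t\sum_{j=1}^n\frac1{q_{tj}}\ge1,\qquad t=1,\dots,T. \tag{3.4}$$

By part 3 of Theorem 1, no positive wealth can be invested within the risk bound in a period where this fails.

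Put $\beta_{T+1}=1-\lambda$. For $t=T,\dots,1$, let $u_t$ be the optimal portfolio for $Q$ given by Theorem 1 for the data of period $t$, with $\beta=\beta_{t+1}$ and $U=1$. Write it in the original numbering of the assets, and set

$$\xi_t=r_t'u_t,\qquad \eta_t=\max_jq_{tj}u_{tj},\qquad \beta_t=\beta_{t+1}(1+\xi_t)-\gamma\eta_t. \tag{3.5}$$

**Theorem 2** *Assume (3.4). Every feasible strategy for $P$ satisfies $J\ge-\beta_1W_0$. Suppose that the strategy*

$$x_t=V_{t-1}u_t,\qquad t=1,\dots,T, \tag{3.6}$$

*keeps $V_1,\dots,V_{T-1}$ nonnegative almost surely, as it does whenever all $R_{tj}\ge-1$. Then it is optimal, and*

$$J=-\beta_1W_0,\qquad E(V_T)=W_0\prod_{t=1}^T(1+\xi_t).$$

The condition on wealth is implicit in Yu and Wang (2012), since without it their strategy (3.6) violates (2.1).

In the numbering of Theorem 1, the quantities in (3.5) are

$$(\xi_t,\eta_t)=\begin{cases}\Big(\dfrac1{H_k}\displaystyle\sum_{j\le k}\frac{r_j}{q_j},\ \frac1{H_k}\Big)&\text{in part 1},\\[12pt] \Big(r_l+\varepsilon\displaystyle\sum_{j<l}\frac{r_j-r_l}{q_j},\ \varepsilon\Big)&\text{in part 2}.\end{cases}$$

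Thus $\beta_t$ is their coefficient $c_t$ in the first case and $\alpha_t$ in the second. The formula for $E(V_T)$ is also theirs, with the cases of their $\zeta_t$ distinguished by the sign of $\beta_{t+1}$.

**Remark 2** The risk may also be understood conditionally on the past. Then it is $\tilde w_t=\max_jq_{tj}x_{tj}$, the bound is $\tilde w_t\le\varepsilon_tV_{t-1}$, and $E(\tilde w_t)$ replaces $w_t$ in the objective. Since $w_t\le E(\tilde w_t)$, a strategy feasible in this sense is feasible for $P$ and costs at least $J$. Under the hypotheses of Theorem 2, the strategy (3.6) meets the conditional bound and has $w_t=E(\tilde w_t)$. It is therefore optimal under both readings.

## 4 Algorithm

Under the hypotheses of Theorem 2, the optimal strategy is found in one backward pass.

**Step 0:** Set $t=T$ and $\beta_{T+1}=1-\lambda$.

**Step 1:** Sort the numbers $p_j=\beta_{t+1}r_{tj}$ in decreasing order and find $k$ from (3.1).

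**Step 2:** With $U=1$, take $u_t$ from (3.2) if $\varepsilon_tH_k\ge1$, and from (3.3) otherwise.

**Step 3:** Compute $\beta_t$ from (3.5). If $t>1$, decrease $t$ by one and return to Step 1.

**Step 4:** Invest $V_{t-1}u_t$ in period $t$, for $t=1,\dots,T$.

**Example 1** Let $T=2$, $\lambda=1/2$ and $W_0=1$, so that $\gamma=1/4$. Let $R_{tj}=r_{tj}\pm q_{tj}$ with equal probabilities, for the following data.

| $t$ | $r_t$ | $q_t$ | $\varepsilon_t$ |
|---|---|---|---|
| 1 | (0.20, 0.11, 0.05) | (0.2, 0.2, 0.2) | 0.25 |
| 2 | (0.30, 0.20, 0.10) | (0.1, 0.2, 0.2) | 0.07 |

In period 2 we have $G(p_2)=0.5\ge\gamma$, so $k=1$. Since $\varepsilon_2H_1=0.7<1\le1.05=\varepsilon_2H_2$, we get $l=2$, $u_2=(0.7,0.3,0)'$ and $\beta_2=0.6175$.

In period 1 we have $G(p_2)=0.277875\ge\gamma$, so again $k=1$. Now $\varepsilon_1H_1=1.25\ge1$, and hence $u_1=(1,0,0)'$. The optimal value is $J=-0.691$, with $E(V_2)=1.524$.

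The forward procedure in Sect. 4 of Yu and Wang (2012) uses the weight $1-\lambda$ in every period. Here that weight gives $u_1=(0.5,0.5,0)'$ and the worse value $J\approx-0.6882$. So the weights $\beta_{t+1}$ of their Theorem 3 cannot be replaced by $1-\lambda$.

## 5 Conclusion

In this paper, the closed-form solution of Yu and Wang is derived from one inequality. The same inequality solves the auxiliary problem on which their proof depends, and a telescoping sum gives the multiperiod result under the hypotheses of Theorem 2.

The passage to several periods uses the independence of returns across time. It would be interesting to know how much of the explicit solution survives for dependent returns.

## Appendix

**Proof of Theorem 1** Since $\gamma>0$, the best choice of $z$ for a given $x$ is $\rho(x)=\max_jq_jx_j$. So we must maximize

$$\Phi(x)=\sum_{j=1}^np_jx_j-\gamma\rho(x)$$

over $x\ge0$ with $\sum_jx_j=U$. In $Q$ there is the further constraint $\rho(x)\le\varepsilon U$.

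For every real $s$ we have $(p_j-s)x_j\le(p_j-s)^+\rho(x)/q_j$. Summing over $j$ gives

$$\Phi(x)\le sU+\big(G(s)-\gamma\big)\rho(x), \tag{A.1}$$

with equality if

$$x_j=\rho(x)/q_j\ \text{ whenever }p_j>s,\qquad x_j=0\ \text{ whenever }p_j<s. \tag{A.2}$$

*Take $s=\theta$.* Then (A.1) reads $\Phi(x)\le\theta U$. The vector $x^*$ is nonnegative, has sum $U$ and $\rho(x^*)=z^*$, and satisfies (A.2) by (3.1). Hence it solves $Q'$. If $z^*\le\varepsilon U$, it is feasible for $Q$ and so solves $Q$ as well. This proves part 1.

*Take $s=p_l$, in the situation of part 2.* Here $\varepsilon H_k<1$, so $l>k$, and $G(p_l)\ge\gamma$ by (3.1). Therefore (A.1) gives, for every $x$ feasible for $Q$,

$$\Phi(x)\le p_lU+\big(G(p_l)-\gamma\big)\varepsilon U.$$

The vector $x^{**}$ has sum $U$, and the choice of $l$ gives $0<x_l^{**}\le\varepsilon U/q_l$. So it is feasible, and $\rho(x^{**})=\varepsilon U$ because $l>1$. It satisfies (A.2), since $p_j>p_l$ implies $j<l$ and $p_j<p_l$ implies $j>l$. Hence it attains the bound, which proves part 2.

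Finally, any $x$ feasible for $Q$ satisfies $U=\sum_jx_j\le\varepsilon UH_n$. This proves part 3. □

**Proof of Theorem 2** Take a feasible strategy, and put $m_t=E(V_t)$ and $\bar x_t=E(x_t)$. Since $x_t\ge0$ is independent of $R_t$,

$$m_t=m_{t-1}+r_t'\bar x_t,\qquad w_t=\max_jq_{tj}\bar x_{tj}.$$

By (2.1) and (2.2), the pair $(\bar x_t,w_t)$ satisfies the constraints of $Q$ for period $t$ with $U=m_{t-1}\ge0$. The portfolio $m_{t-1}u_t$ is optimal for this problem with $\beta=\beta_{t+1}$. This follows from Theorem 1 if $m_{t-1}>0$, and if $m_{t-1}=0$ the only feasible portfolio is $0$. Hence

$$\beta_{t+1}m_t-\gamma w_t\le\big(\beta_{t+1}(1+\xi_t)-\gamma\eta_t\big)m_{t-1}=\beta_tm_{t-1}. \tag{A.3}$$

Adding (A.3) over $t=1,\dots,T$ gives $-J\le\beta_1W_0$.

Under (3.6), $V_t=V_{t-1}(1+R_t'u_t)$. This is integrable by independence, and it is nonnegative if all $R_{tj}\ge-1$. Whenever $V_1,\dots,V_{T-1}\ge0$, the strategy satisfies (2.1), and

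$$w_t=\eta_tm_{t-1}\le\varepsilon_tm_{t-1},\qquad m_t=(1+\xi_t)m_{t-1}.$$

So it is feasible and gives equality in (A.3) for every $t$. The formulas for $J$ and $E(V_T)$ follow. □

Adding (A.3) over the periods $t,\dots,T$ only gives, in the same way, the value function $\gamma\sum_{i<t}w_i-\beta_tE(V_{t-1})$ of Yu and Wang.
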